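\documentclass[12pt]{article}
\usepackage[textwidth=6in,top=1in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\suc}{\operatorname{suc}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\opH}{\mathsf{H}}
\newcommand{\opR}{\mathsf{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Matchability Criteria with Optimal Constants for Arbitrary Errorfully Observed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
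A graph $A$ is observed together with a copy whose vertices have been shuffled and whose vertex pairs have been flipped independently with probability $p$. We ask for which graphs the shuffle can be recovered. Let $d_A(Q)$ be the number of edge disagreements that a permutation $Q$ creates in $A$, and let $Z_A(z)=\sum_{Q\neq I}z^{d_A(Q)}$. By the union bound, the maximum likelihood estimator (MLE) is consistent if $Z_A(z)\to0$ at $z=2\sqrt{p(1-p)}$. We prove a converse that holds for every sequence of graphs: no estimator is consistent unless $Z_A(z)\to0$ for all $z<p^{-p}(1-p)^{-(1-p)}-1$. Both constants are optimal for every $p$, and their logarithms differ by a factor of at most two. The converse follows from a finite-sample inequality that holds for all binary codes, linear or not. We also find the optimal constants when edges and non-edges are corrupted at different rates, and give two-sided bounds for approximate recovery.
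\end{abstract}

\noindent{\it Keywords:} Graph matchability, corrupting channel, strong converse, R\'enyi divergence

\section{Introduction}

When the same network is measured twice, the two measurements often come without shared vertex labels, and the labels must be inferred from the edges. Whether this is possible depends on the noise and on how close the network is to having a symmetry. An exact symmetry makes recovery impossible, and a large enough supply of approximate symmetries should have the same effect. This paper determines how many approximate symmetries a matchable network can have, with no assumption on how the network was generated.

\subsection{Matching a pair of graphs}

Let $A$ and $B$ be adjacency matrices of graphs on $n$ vertices, and let $\Pi_n$ be the group of $n\times n$ permutation matrices. The graph matching problem (GMP) asks for an element of
\[
\mathcal P^*=\argmin_{Q\in\Pi_n}\|A-Q^TBQ\|_F^2 .
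\]
Its statistical theory has mostly been developed for random graphs, starting with \citet{PG}. Sharp recovery thresholds are known for correlated Erd\H{o}s--R\'enyi and Gaussian graphs \citep{CK,Gan,WXY}. \citet{RS} and \citet{Vas} treat inhomogeneous random graphs. The feasibility theorem of \citet{Vas} is model-free, but his impossibility theorem, like the other converses just cited, uses the randomness of the underlying graph.

\subsection{Matchability of an arbitrary graph}

\citet{ASPL} let $A$ be deterministic and let $B$ be a shuffled copy in which each vertex pair is flipped with probability $p<1/2$. Then $\mathcal P^*$ is the set of MLEs of the shuffle. Put
\begin{equation}\label{eq:Delta}
\Delta(Q)=\log\left(\frac1{4p(1-p)}\right)\|A-Q^TAQ\|_F^2 .
\end{equation}
Their main theorem gives consistency when $\Delta(Q)>6k\log n$ for every $Q$ that moves $k\ge2$ vertices. It gives inconsistency in two situations. In the first, some non-identity $Q$ has $\Delta(Q)=O(1)$. In the second, $p\to1/2$ and there are $\Theta(n)$ disjoint permutations of bounded support satisfying a condition that forces $\Delta(Q)=o(\log n)$. Overlapping permutations and permutations of large support therefore play no role in the converse unless $\Delta(Q)$ is bounded. For fixed $p$ the converse is silent as soon as the smallest number of disagreements tends to infinity. We know of no later improvement for arbitrary graphs.

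We replace all three conditions by conditions on one polynomial, and we find the best possible constant on each side (Theorem~\ref{thm:main}). A simplified form of the result is that, for all sequences of graphs and noise levels,
\begin{equation}\label{eq:summary}
\sum_{Q\ne I}e^{-\Delta(Q)/4}\to0
\ \Longrightarrow\ \text{consistency}\ \Longrightarrow\
\sum_{Q\ne I}e^{-\Delta(Q)/c}\to0\ \text{ for all }c\in(0,2).
\end{equation}
The first implication is the classical union--Bhattacharyya bound. The new results are the converse and the optimality of the constants among graphs. The usual Fano argument charges each disagreement its Kullback--Leibler divergence $(1-2p)\log\frac{1-p}p$, which is twice the optimal charge as $p\to1/2$.

The closest earlier work is in coding theory, since the relabelings of $A$ form a binary code. For \emph{linear} codes, \citet{Sam} and \citet{HSS} bound the weight enumerator in terms of the conditional entropy on an erasure channel. Together with the classical comparison of channels of equal capacity, this gives an entropy version of our converse for linear codes, with the same constant. \citet{HKMU} prove sharp erasure comparisons for linear codes at all R\'enyi orders. The relabelings of a graph are not a linear code, and without linearity the route through erasures fails. For example, $M$ words with disjoint supports of size $w\to\infty$ can be decoded from erasures however large $M$ is. We instead compare R\'enyi divergences of two different orders directly.

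Our proofs borrow several standard devices. They are the H\"older step in the converse of \citet{Ari} (see also \citealp{VJ}), the representation of symbols by unit vectors \citep{Lov,Dal}, and the use of Minkowski's inequality to tensorize a two-point inequality, as in hypercontractivity \citep{Bon}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:consis} states the results on exact recovery, and Section~\ref{sec:relaxed} those on approximate recovery. Section~\ref{sec:disc} describes what remains open. The proofs are in the Appendix.

\section{Maximum likelihood estimation in the corrupting channel}\label{sec:model}

We view a graph as a word in $\{0,1\}^N$ with $N=\binom n2$, write $d_H$ for Hamming distance, and put $A^Q=QAQ^T$. Logarithms are natural.

\begin{definition}
The \emph{disagreement enumerator} of a graph $A$ is
\[
Z_A(z)=\sum_{Q\in\Pi_n\setminus\{I\}}z^{d_A(Q)}\quad(z>0),\qquad\text{where } d_A(Q)=\tfrac12\|A-Q^TAQ\|_F^2 .
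\]
\end{definition}

\noindent Note that $d_H(A^P,A^Q)=d_A(P^TQ)$. The two channels below are those of \citet{ASPL}.

\subsection{The uniform channel}

Flip each vertex pair of $A$ independently with probability $p\in(0,1/2)$ to get $\tilde A$, and let $B=P\tilde AP^T$ for an unknown $P\in\Pi_n$. Define
\[
\err(A)=\p(\mathcal P^*\ne\{P\}),\qquad \suc(A)=\max_{\hat P}\p(\hat P=P).
\]
The first probability does not depend on $P$. In the second, $P$ is uniform on $\Pi_n$, and the maximum is over all randomized estimators that know $A$, $B$ and the channel. A uniformly chosen MLE attains the maximum, and it fails with conditional probability at least $1/2$ when $\mathcal P^*\neq\{P\}$. Hence
\begin{equation}\label{eq:errsuc}
1-\suc(A)\le\err(A)\le2(1-\suc(A)).
\end{equation}

\subsection{The heterogeneous channel}

More generally, let each non-edge $ij$ be flipped with probability $\Psi^{(1)}_{ij}$ and each edge with probability $\Psi^{(2)}_{ij}$. We define $\err(A)$ as before. The case $\Psi^{(1)}\equiv a$, $\Psi^{(2)}\equiv1-b$ with $0<a<b<1$ will be called the \emph{$(a,b)$-channel}. The uniform channel is the $(p,1-p)$-channel.

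In the $(a,b)$-channel, $B$ has law $W_{A^P}$, where
\[
W_0=\Ber(a),\qquad W_1=\Ber(b),\qquad W_x=W_{x_1}\otimes\dots\otimes W_{x_N}.
\]
The likelihood of $Q$ is strictly increasing in the number of edges shared by $A^Q$ and $B$. So $\mathcal P^*$ is again the set of MLEs, and \eqref{eq:errsuc} holds.

\section{Consistency of the MLE for arbitrary graphs}\label{sec:consis}

Consider graphs $A_n$ on $n$ vertices, corrupted independently at noise levels $p_n\in(0,1/2)$. The MLE is \emph{weakly consistent} if $\err(A_n)\to0$. It is \emph{strongly consistent} if almost surely $\mathcal P_n^*=\{P_n\}$ for all large $n$. By the Borel--Cantelli lemmas, this is equivalent to $\sum_n\err(A_n)<\infty$. By \eqref{eq:errsuc}, if any estimator is consistent for all sequences $(P_n)$, then so is the MLE.

For $\alpha>1$ define
\begin{gather*}
\theta(p)=2\sqrt{p(1-p)},\qquad
\zeta_\alpha(p)=\big(p^\alpha+(1-p)^\alpha\big)^{-1/(\alpha-1)}-1,\\
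\zeta_1(p)=\lim_{\alpha\downarrow1}\zeta_\alpha(p)=p^{-p}(1-p)^{-(1-p)}-1 .
\end{gather*}

\begin{theorem}\label{thm:main}
In the uniform channel, for every graph $A$ and every $\alpha>1$,
\begin{equation}\label{eq:main}
\err(A)\le Z_A(\theta),\qquad \suc(A)\le\big(1+Z_A(\zeta_\alpha)\big)^{-(\alpha-1)/\alpha}.
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[i.] If $Z_{A_n}(\theta(p_n))$ tends to zero (is summable), then the MLE is weakly (strongly) consistent.
\item[ii.] Let $\epsilon>0$. If the MLE is weakly (strongly) consistent, then $Z_{A_n}(\zeta_1(p_n)^{1+\epsilon})$ tends to zero (is summable). If this quantity tends to infinity, then $\suc(A_n)\to0$.
\item[iii.] Fix $p_n=p$. For every $z<\theta(p)$ there are graphs $A_n$ with $Z_{A_n}(z)\to0$ and $\suc(A_n)\to0$. For every $z>\zeta_1(p)$ there are graphs $A_n$ with $Z_{A_n}(z)\to\infty$ and $\err(A_n)\to0$.
\end{itemize}
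\end{theorem}

Parts i.\ and ii.\ place no restriction on $(A_n)$ or $(p_n)$. Part iii.\ shows that neither constant can be improved at any noise level. We will also prove that
\begin{equation}\label{eq:factor2}
\zeta_1(p)\ge\theta(p)^2=4p(1-p).
\end{equation}
For example, $\theta(0.1)=0.6$ and $\zeta_1(0.1)\approx0.384$.

The next corollary puts the theorem in the form used by \citet{ASPL}. Let $\Delta_n$ be the quantity \eqref{eq:Delta} for $(A_n,p_n)$, and let $\Pi_{n,k}$ be the set of permutations that move exactly $k$ vertices.

\begin{corollary}\label{cor:delta}
The implications \eqref{eq:summary} hold for weak consistency. In addition:
\begin{itemize}
\item[a)] If $\min_{Q\in\Pi_{n,k}}\Delta_n(Q)\ge ck\log n$ for all $k\ge2$ and all large $n$, then the MLE is weakly consistent when $c>4$ and strongly consistent when $c>6$.
\item[b)] Let $c<2$, and let $S_n\subset\Pi_n\setminus\{I\}$ be any sets with $|S_n|\to\infty$. If the average of $\Delta_n$ over $S_n$ is at most $c\log|S_n|$, then $\suc(A_n)\to0$.
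\item[c)] Let $c<2$ and $2\le k_n\le n$. If the average of $\Delta_n$ over $\Pi_{n,k_n}$ is at most $ck_n\log n$, then $\suc(A_n)\to0$.
\end{itemize}
\end{corollary}

Both converse statements of \citet{ASPL} are special cases. Their single-permutation condition follows from one term of the last sum in \eqref{eq:summary}, and their other condition follows from part b). Part b) needs no disjointness, no bound on the supports and no assumption on $p_n$. It replaces $o(\log n)$ by $c\log|S_n|$, which can be of order $n\log n$. Part c) concerns the mean number of disagreements, which they use as an empirical measure of feasibility, and shows that a small mean certifies failure.

Both $\theta(p)$ and $\zeta_1(p)$ lie in $(0,1)$, tend to $0$ as $p\to0$, and tend to $1$ as $p\to1/2$. Theorem~\ref{thm:main} therefore gives two exact characterizations.

\begin{corollary}
The MLE is weakly consistent for some fixed $p>0$ if and only if $Z_{A_n}(z)\to0$ for some $z>0$. It is weakly consistent for every fixed $p<1/2$ if and only if $Z_{A_n}(z)\to0$ for every $z<1$.
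\end{corollary}

\begin{remark}
\citet{ASPL} state strong consistency at $c=6$. Their proof uses the assumed lower bound on $\|A-Q^TAQ\|_F^2=2d_A(Q)$ as a lower bound on $d_A(Q)$. With this factor restored, it gives $\err(A_n)=O(1/n)$ at $c=6$, as does our proof of part a).
\end{remark}

\subsection{Consistency in the heterogeneous channel}

For $\alpha>1$ let $D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\sum_y\mu(y)^\alpha\nu(y)^{1-\alpha}$ be the R\'enyi divergence, and let $D_1$ be the Kullback--Leibler divergence. For the $(a,b)$-channel and $\alpha\ge1$, define
\begin{gather}
\phi_x(u)=\arccos\exp\left\{-\tfrac12D_\alpha\big(W_x\,\|\,\Ber(u)\big)\right\},\qquad x\in\{0,1\},\nonumber\\
\Theta_\alpha=\max_{a\le u\le b}\{\phi_0(u)+\phi_1(u)\},\qquad \zeta_\alpha(a,b)=\cos\Theta_\alpha,\label{eq:Theta}\\
\theta(a,b)=\sqrt{ab}+\sqrt{(1-a)(1-b)} .\nonumber
\end{gather}
A R\'enyi divergence is at most the logarithm of the largest likelihood ratio. So for $u\in[a,b]$ we have $\cos^2\phi_0(u)\ge\frac{1-u}{1-a}>1-u$ and $\cos^2\phi_1(u)\ge\frac ub>u$. This gives $0<\Theta_\alpha<\pi/2$, and hence $0<\zeta_\alpha<1$. The divergences are jointly continuous in $(\alpha,u)$, so $\zeta_\alpha\to\zeta_1$ as $\alpha\downarrow1$. Lemma~\ref{lem:closed} shows that $\zeta_\alpha(p,1-p)=\zeta_\alpha(p)$.

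\begin{theorem}\label{thm:het}
Fix $0<a<b<1$, and write $\theta=\theta(a,b)$ and $\zeta_\alpha=\zeta_\alpha(a,b)$.
\begin{itemize}
\item[i.] In the $(a,b)$-channel, \eqref{eq:main} holds for every graph $A$ and every $\alpha>1$. In particular, weak consistency follows from $Z_{A_n}(\theta)\to0$, and it implies $Z_{A_n}(z)\to0$ for all $z<\zeta_1$.
\item[ii.] In the $(a,b)$-channel, for every $z<\theta$ there are graphs with $Z_{A_n}(z)\to0$ and $\suc(A_n)\to0$. For every $z>\zeta_1$ there are graphs with $Z_{A_n}(z)\to\infty$ and $\err(A_n)\to0$.
\item[iii.] Suppose that $a\le\Psi^{(1)}_{ij}\le a'$ and $1-b\le\Psi^{(2)}_{ij}\le1-b'$ for all $i\ne j$, where $a'<b'$. Then for every graph $A$ and every $\alpha>1$,
\[
1-\big(1+Z_A(\zeta_\alpha)\big)^{-(\alpha-1)/\alpha}\le\err(A)\le Z_A(\theta(a',b')).
\]
\end{itemize}
\end{theorem}

\section{Relaxed consistency}\label{sec:relaxed}

Exact recovery is too much to ask when a network has leaves or twin vertices. \citet{ASPL} give a sufficient condition for recovering all but a few labels, and leave open how their many-permutation converse should extend to that setting. Our converse extends to any set of tolerated errors.

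We get bounds in both directions when the loss is $d_A(P^T\hat P)$, the number of disagreements between $A^P$ and $A^{\hat P}$. Let $V_A(r)=|\{Q\in\Pi_n:d_A(Q)\le r\}|$ and
\[
r_A(z)=\min\big\{r\in\{0,1,2,\dots\}:\ e^rV_A(r)\ge1+Z_A(z)\big\}.
\]

\begin{theorem}\label{thm:relaxed}
Consider the $(a,b)$-channel, with $P$ uniform on $\Pi_n$ and $A$ arbitrary.
\begin{itemize}
\item[i.] For every $\mathcal T\subset\Pi_n$, every $\alpha>1$ and every estimator $\hat P$,
\[
\p(P^T\hat P\in\mathcal T)\le\left(\frac{|\mathcal T|}{1+Z_A(\zeta_\alpha)}\right)^{(\alpha-1)/\alpha}.
\]
\item[ii.] For $z<\zeta_1$ there is $c=c(a,b,z)>0$ such that every estimator satisfies
\[
\p\big(d_A(P^T\hat P)<r_A(z)\big)\le e^{-c(r_A(z)-1)}.
\]
\item[iii.] For $z>\theta$ there is $C=C(a,b,z)$ such that, for each $t\ge1$, some estimator satisfies
\[
\p\big(d_A(P^T\hat P)>C(r_A(z)+t)\big)\le2e^{-t}.
\]
\end{itemize}
\end{theorem}

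At most $n^k$ permutations move $k$ or fewer vertices. By part i., an estimator can therefore match all but $k_n$ vertices with probability bounded away from zero only if $Z_{A_n}(\zeta_\alpha)=O(n^{k_n})$ for every $\alpha>1$.

\begin{remark}
For recovery up to an automorphism of $A$, both bounds in \eqref{eq:main} hold with $Z_A$ replaced by $(1+Z_A)/|\mathrm{Aut}(A)|-1$. To see this, take $\mathcal T=\mathrm{Aut}(A)$ in part i., and take the union bound over the distinct graphs $A^Q\neq A$.
\end{remark}

\section{Discussion}\label{sec:disc}

The disagreement enumerator determines the noise that a graph can tolerate to within a factor of two in $\log\frac1{4p(1-p)}$. It does not give a single necessary and sufficient condition at each noise level. Part iii.\ of Theorem~\ref{thm:main} shows that no condition of the form $Z_{A_n}(z)\to0$ can be one. We have not determined whether consistency forces $Z_{A_n}(z)\to0$ at the endpoint $z=\zeta_1(p)$. We also do not have matching bounds for the number of misplaced vertices.

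Evaluating $Z_A$ requires a sum over all permutations. Any partial sum is a lower bound, however, so any list of approximate symmetries of a network gives a valid upper bound on $\suc(A)$ through \eqref{eq:main}.

\appendix
\section{Proof of main results}

We prove Theorem~\ref{thm:het} first, and then obtain Theorem~\ref{thm:main} by evaluating \eqref{eq:Theta}. Throughout, $\gamma=\alpha-1$.

\subsection{Proof of Theorem~\ref{thm:het}, parts i.\ and iii.}

Fix $\alpha>1$. Since $\Theta_\alpha<\pi/2$, there are unit vectors $\psi_0,\psi_1\in\mathbb R^{\{0,1\}}$ with positive entries and with angle $\Theta_\alpha$ between them. For $x\in\{0,1\}^N$ let $\psi_x=\psi_{x_1}\otimes\dots\otimes\psi_{x_N}$. Then
\begin{equation}\label{eq:gram}
\langle\psi_x,\psi_{x'}\rangle=\zeta_\alpha^{\,d_H(x,x')}.
\end{equation}

\begin{lemma}\label{lem:tensor}
For every $f:\{0,1\}^N\to(0,\infty)$ there is $g:\{0,1\}^N\to(0,\infty)$ such that $\sum_yg(y)=\sum_yf(y)$ and, for all $x\in\{0,1\}^N$,
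\begin{equation}\label{eq:tensor}
\Big(\sum_y\psi_x(y)\sqrt{f(y)}\Big)^2\le\Big(\sum_yW_x(y)^\alpha g(y)^{-\gamma}\Big)^{-1/\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
First let $N=1$. Both sides are homogeneous of degree one, so assume $\sum f=1$. Let $\varphi_x\in[0,\pi/2)$ be the angle between the unit vectors $\sqrt f$ and $\psi_x$. The triangle inequality gives $\varphi_0+\varphi_1\ge\Theta_\alpha$. For $g=\Ber(u)$, inequality \eqref{eq:tensor} says that $\phi_x(u)\le\varphi_x$.

If $\phi_0(b)\le\varphi_0$, take $u=b$, for which $\phi_1(u)=0$. Otherwise, since $\phi_0(a)=0$, there is $u\in[a,b]$ with $\phi_0(u)=\varphi_0$. Then $\phi_1(u)\le\Theta_\alpha-\varphi_0\le\varphi_1$ by \eqref{eq:Theta}.

For general $N$, let $x^{i\to s}$ denote $x$ with its $i$th coordinate set to $s$. Define operators on positive functions by
\begin{align*}
\opH_if(x)&=\Big(\sum_{s\in\{0,1\}}\psi_{x_i}(s)\,f(x^{i\to s})^{1/2}\Big)^2,\\
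\opR_if(x)&=\Big(\sum_{s\in\{0,1\}}W_{x_i}(s)^\alpha f(x^{i\to s})^{-\gamma}\Big)^{-1/\gamma}.
\end{align*}
These operators preserve pointwise inequalities, and the $\opH_i$ commute with each other. Inequality \eqref{eq:tensor} reads $\opH_1\cdots\opH_Nf\le\opR_1\cdots\opR_Ng$.

For positive weights $w_s$, the map $\Phi(h)=(\sum_sw_sh_s^{-2\gamma})^{-1/(2\gamma)}$ on positive vectors is homogeneous of degree one. It is superadditive by the reverse Minkowski inequality. Now $\sqrt{\opR_if}$ is such a map applied to $\sqrt f$ in coordinate $i$, while $\sqrt{\opH_jf}$ is a positive linear combination of values of $\sqrt f$ in coordinate $j$. Therefore
\begin{equation}\label{eq:mink}
\opH_j\opR_if\le\opR_i\opH_jf\qquad(i\ne j).
\end{equation}

Set $f_0=f$. Given $f_{i-1}$, apply the case $N=1$ on each edge of the cube in direction $i$. This gives a positive function $f_i$ with $\sum f_i=\sum f_{i-1}$ and $\opH_if_{i-1}\le\opR_if_i$. By \eqref{eq:mink},
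\[
\opH_i\opH_{i+1}\cdots\opH_Nf_{i-1}\le\opH_{i+1}\cdots\opH_N\opR_if_i\le\opR_i\opH_{i+1}\cdots\opH_Nf_i .
\]
Apply $\opR_1\cdots\opR_{i-1}$ to both ends and chain the resulting inequalities for $i=1,\dots,N$. The lemma follows with $g=f_N$.
\end{proof}

The lemma yields a converse for list decoding of an arbitrary binary code.

\begin{proposition}\label{prop:code}
Let $x^1,\dots,x^M\in\{0,1\}^N$, not necessarily distinct. Let $T_1,\dots,T_M:\{0,1\}^N\to[0,1]$ satisfy $\sum_iT_i\le m$ pointwise. Put $s_i=\sum_yW_{x^i}(y)T_i(y)$ and $K_i=\sum_j\zeta_\alpha^{\,d_H(x^i,x^j)}$. Then
\[
\sum_iK_i^2\,s_i^{\alpha/\gamma}\le m\sum_iK_i .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:tensor} to $f=(\sum_j\psi_{x^j})^2$. By \eqref{eq:gram}, the resulting $g$ satisfies $\sum_yg(y)=\sum_iK_i$ and $\sum_yW_{x^i}(y)^\alpha g(y)^{-\gamma}\le K_i^{-2\gamma}$. H\"older's inequality and $T_i\le1$ give
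\[
s_i\le\Big(\sum_yW_{x^i}^\alpha\, g^{-\gamma}\Big)^{1/\alpha}\Big(\sum_yg\,T_i^{\alpha/\gamma}\Big)^{\gamma/\alpha}\le\Big(K_i^{-2}\sum_yg\,T_i\Big)^{\gamma/\alpha}.
\]
Thus $K_i^2s_i^{\alpha/\gamma}\le\sum_ygT_i$. Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of part i]
Take $P=I$, and let $L_Q=W_{A^Q}(B)/W_A(B)$. By independence, $\e L_Q^{1/2}=\theta^{d_A(Q)}$. Markov's inequality gives
\begin{equation}\label{eq:bhat}
\p(L_Q\ge\lambda)\le\lambda^{-1/2}\theta^{d_A(Q)}\qquad(\lambda>0).
\end{equation}
Taking $\lambda=1$ and summing over $Q\ne I$ proves $\err(A)\le Z_A(\theta)$.

Now let $P$ be uniform, and fix an estimator $\hat P$ and a set $\mathcal T\subset\Pi_n$. Apply Proposition~\ref{prop:code} to the words $A^Q$, $Q\in\Pi_n$, with $T_Q(y)=\p(Q^T\hat P\in\mathcal T\mid B=y)$. Here $\sum_QT_Q=|\mathcal T|$, and $K_Q=1+Z_A(\zeta_\alpha)$ for every $Q$. By Jensen's inequality,
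\begin{equation}\label{eq:list}
\p(P^T\hat P\in\mathcal T)^{\alpha/\gamma}\le\frac1{n!}\sum_Qs_Q^{\alpha/\gamma}\le\frac{|\mathcal T|}{1+Z_A(\zeta_\alpha)} .
\end{equation}
The choice $\mathcal T=\{I\}$ completes the proof of \eqref{eq:main}. The last assertion follows from \eqref{eq:errsuc} and $\zeta_\alpha\to\zeta_1$.
\end{proof}

\begin{proof}[Proof of part iii]
Take $P=I$. The event $\mathcal P^*\ne\{I\}$ occurs exactly when, for some $Q\ne I$, at least half of the pairs on which $A$ and $A^Q$ differ are flipped. This event is increasing in the set of flipped pairs. So $\err(A)$ lies between its values in the $(a,b)$-channel and the $(a',b')$-channel. Now apply part i.\ and \eqref{eq:errsuc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:het}, part ii.}

We first show that any group action can be built into a graph in such a way that all other permutations are negligible. This is a robust form of the theorem of \citet{Fru}, proved by a counting argument in the spirit of \citet{ER}. We identify permutations with their matrices.

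\begin{lemma}\label{lem:embed}
Let a finite group $G$ act on a finite set $\Omega$, and let $E\subset\Omega$. For all large $n$ there are an embedding of $G$ in $\Pi_n$, a $G$-equivariant identification of $\Omega$ with a set of vertex pairs, and a graph $A_n$ with the following properties. The edges of $A_n$ in $\Omega$ form the set $E$, its other edges form a $G$-invariant set, and
\[
\sum_{\sigma\in\Pi_n\setminus G}\theta^{d_{A_n}(\sigma)}\to0\qquad(n\to\infty).
\]
\end{lemma}

\begin{proof}
Take as vertices a point $o$, the set $\Omega$, a set $U=G\times[t]$, and fewer than $|G|$ further points, so that there are $n$ in all. Let $G$ act on $U$ by left multiplication and fix $o$ and the further points. The action on $U$ is free, and $|U|=n-O(1)$. Identify $\omega\in\Omega$ with the pair $\{o,\omega\}$. Let $A^0$ be the random graph that contains each $G$-orbit of pairs independently with probability $1/2$.

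Fix $\sigma\notin G$, and let $k=\min_{\tau\in G}|\{v:\sigma v\ne\tau v\}|\ge1$. Call a pair $\xi$ \emph{displaced} if $\sigma\xi\notin G\xi$. We claim that for large $n$ at least $kn/5$ pairs are displaced.

The sets $U_\tau=\{v\in U:\sigma v=\tau v\}$, $\tau\in G$, are disjoint because the action is free. If $\{u,v\}$ is not displaced and $v\notin G\sigma u$, then a single $\tau\in G$ satisfies both $\sigma u=\tau u$ and $\sigma v=\tau v$. There are two cases.
\begin{itemize}
\item Some $U_\tau$ has at least $n/2$ elements. Then $\{u,v\}$ is displaced whenever $\sigma u\ne\tau u$ and $v\in U_\tau\setminus G\sigma u$. This gives at least $k(n/2-|G|)$ pairs.
\item Every $U_\tau$ has fewer than $n/2$ elements. Then each $u\in U$ lies in at most $n/2+|G|$ pairs within $U$ that are not displaced. So at least $(1/4-o(1))n^2$ pairs are displaced.
\end{itemize}
This proves the claim.

Greedily select displaced pairs $\xi_1,\dots,\xi_r$ such that the $2r$ orbits $G\xi_i$ and $G\sigma\xi_i$ are distinct. Each selection rules out at most $4|G|$ pairs, so we can reach $r\ge kn/(20|G|)$. The events $\{A^0_{\xi_i}\ne A^0_{\sigma\xi_i}\}$ are independent and have probability $1/2$. At most $|G|n^k$ permutations have a given value of $k$. Hence
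\[
\e\sum_{\sigma\notin G}\theta^{d_{A^0}(\sigma)}\le|G|\sum_{k\ge1}n^k\left(\frac{1+\theta}2\right)^{kn/(20|G|)}\to0 .
\]
Fix a realization for which the sum is at most its mean. Obtain $A_n$ by resetting the pairs in $\Omega$ according to $E$. This changes each $d(\sigma)$ by at most $2|\Omega|$, which does not depend on $n$.
\end{proof}

Each construction below gives a sequence of triples $(G,\Omega,E)$. We let the index of the triple grow so slowly with $n$ that the sum in Lemma~\ref{lem:embed} still tends to zero. For $\tau\in G$, the graphs $A_n$ and $A_n^\tau$ differ exactly on the symmetric difference of $E$ and $\tau E$.

\begin{proof}[Optimality of $\theta$]
Let $z<y<\theta$, and put $m=\lceil y^{-2w}\rceil$ with $w\to\infty$. Take
\[
G=(\mathbb Z/2)^m,\qquad\Omega=[m]\times[w]\times\{0,1\},\qquad E=[m]\times[w]\times\{0\}.
\]
The $i$th generator flips the last coordinate on $\{i\}\times[w]\times\{0,1\}$. Then
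\[
Z_{A_n}(z)=(1+z^{2w})^m-1+o(1)\to0 .
\]

Under $P=I$, the $i$th generator has strictly larger likelihood than the identity when a $\mathrm{Bin}(w,a)$ variable exceeds an independent $\mathrm{Bin}(w,b)$ variable. We have
\[
\min_{\lambda\geq0}(1-a+ae^\lambda)(1-b+be^{-\lambda})=\theta^2 ,
\]
so by Cram\'er's theorem this event has probability $\theta^{2w+o(w)}$. The $m$ events are independent, and $m\theta^{2w+o(w)}\to\infty$. Therefore $\suc(A_n)\le\p(I\in\mathcal P^*)\to0$.
\end{proof}

\begin{proof}[Optimality of $\zeta_1$]
We may assume $\zeta_1<z<1$. Use the angles $\phi_x$ with $\alpha=1$. By \eqref{eq:Theta} and continuity, some $u\in(a,b)$ has $\phi_0(u)+\phi_1(u)>\arccos z$. Choose $\varphi_x\in(0,\phi_x(u))$ with $\varphi_0+\varphi_1=\arccos z$, and write $u=(1-q)a+qb$. Then
\begin{align*}
\kappa&:=-2(1-q)\log\cos\varphi_0-2q\log\cos\varphi_1\\
&<(1-q)D_1(W_0\|\Ber(u))+qD_1(W_1\|\Ber(u))=:J .
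\end{align*}
Here $J$ is the mutual information of the channel with input $\Ber(q)$. Fix $R\in(\kappa,J)$ and $\delta>0$ with $2\delta\log(1/z)<R-\kappa$. Let $\ell\to\infty$, $m=\lceil e^{R\ell}\rceil$ and $w=\lceil\delta m\ell\rceil$.

Shannon's random coding theorem \citep[Section 7.7]{CT} states that, for $R<J$, a code of $m$ words of length $\ell$ with independent $\Ber(q)$ entries has expected average decoding error $o(1)$. We can therefore fix an $m\times\ell$ binary matrix $X$ whose proportion of ones is $q+o(1)$ and whose rows can be decoded with average error $o(1)$.

Let $G$ be the symmetric group on $[m]$, and take
\[
\Omega=([m]\times[\ell])\sqcup(G\times[w]),\qquad E=\{(i,j):X_{ij}=1\}\sqcup(\{\mathrm{id}\}\times[w]).
\]
The group permutes the rows of the first part and acts by left multiplication on the second.

\emph{The enumerator diverges.} Choose unit vectors $\chi_0,\chi_1$ in the plane, on opposite sides of a unit vector $\chi_*$ and at angles $\varphi_0,\varphi_1$ from it. Then $\langle\chi_0,\chi_1\rangle=z$. Let $\chi_{\tau X}$ be the tensor product of these vectors along the entries of $\tau X$. Every $\chi_{\tau X}$ has the same inner product $e^{-m\ell(\kappa+o(1))/2}$ with $\chi_*^{\otimes m\ell}$. By Cauchy--Schwarz,
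\[
m!\sum_{\tau\in G}z^{d_H(X,\tau X)}=\Big\|\sum_{\tau\in G}\chi_{\tau X}\Big\|^2\ge(m!)^2e^{-m\ell(\kappa+o(1))}.
\]
We have $d_{A_n}(\tau)\le d_H(X,\tau X)+2w$ and $\log m!=m\ell(R+o(1))$. Hence
\[
1+Z_{A_n}(z)\ge\exp\big\{m\ell\,(R-\kappa-2\delta\log(1/z)-o(1))\big\}\to\infty .
\]

\emph{The MLE is consistent.} Suppose first that the true permutation $\tau$ is known to lie in $G$. Decode each row of the first part of $\Omega$ separately. By Markov's inequality there is $\eta=o(1)$ such that, with probability $1-o(1)$, the resulting map $[m]\to[m]$ differs from $\tau^{-1}$ in at most $\eta m$ places. The list of all elements of $G$ with this property has size at most $2^mm^{\eta m}=e^{o(m\ell)}$.

From this list, output the $\tau'$ with the most observed edges in $\{\tau'\}\times[w]$. Given $\tau$, these observations are independent of the list. As in \eqref{eq:bhat}, a given $\tau'\ne\tau$ does at least as well as $\tau$ with probability at most $\theta^{2w}$. The error probability is therefore at most $o(1)+e^{o(m\ell)}\theta^{2w}=o(1)$.

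The proof of \eqref{eq:errsuc} also applies with parameter set $G$. So, under $P=I$, the probability that $L_\tau\ge1$ for some $\tau\in G\setminus\{I\}$ tends to zero. The same holds for the permutations outside $G$, by \eqref{eq:bhat} and Lemma~\ref{lem:embed}. Thus $\err(A_n)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:closed}
For $0<p<1/2$ and $\alpha\ge1$, we have $\zeta_\alpha(p,1-p)=\zeta_\alpha(p)$.
\end{lemma}

\begin{proof}
By continuity we may assume $\alpha>1$. Write $z=\zeta_\alpha(p)\in(0,1)$. By the symmetry $u\leftrightarrow1-u$, it suffices to consider
\[
u=\frac{e^t}{2\cosh t},\qquad0\le t\le t_*=\frac12\log\frac{1-p}p .
\]
Let $T=\frac{(1-p)^\alpha-p^\alpha}{(1-p)^\alpha+p^\alpha}\in(0,1)$, and define functions $v,\Lambda,F$ of $t$ by
\[
\tanh\gamma v=T\tanh\gamma t,\qquad\Lambda=\left(\frac{\cosh\gamma t}{\cosh\gamma v}\right)^{1/\gamma},\qquad F=\Lambda\cosh t .
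\]
Since $p^\alpha+(1-p)^\alpha=(1+z)^{-\gamma}$,
\[
e^{\gamma D_\alpha(W_1\|\Ber(u))}=\left(\frac{2\cosh t}{1+z}\right)^\gamma(\cosh\gamma t-T\sinh\gamma t)=\left(\frac{2Fe^{-v}}{1+z}\right)^\gamma .
\]
The same computation for $W_0$ changes the sign of $v$. Thus
\[
\cos^2\phi_1=\frac{1+z}{2F}e^v,\qquad\cos^2\phi_0=\frac{1+z}{2F}e^{-v}.
\]
At $t=0$ this gives $\cos(\phi_0+\phi_1)=z$. It remains to show that $\cos(\phi_0+\phi_1)\ge z$ on $[0,t_*]$. We use the identity
\begin{align}
\big(z-\cos(\phi_0+\phi_1)\big)&\big(z-\cos(\phi_0-\phi_1)\big)\nonumber\\
&=z^2-1+\cos^2\phi_0+\cos^2\phi_1-2z\cos\phi_0\cos\phi_1\nonumber\\
&=\frac{1+z}F\big[(\cosh v-1)-(1-z)(F-1)\big].\label{eq:ellipse}
\end{align}

We claim that $\rho=(F-1)/(\cosh v-1)$ is nondecreasing for $t>0$. With $S=\tanh\gamma t$, differentiation gives
\[
v'=\frac{T(1-S^2)}{1-T^2S^2},\qquad(\log\Lambda)'=\frac{(1-T^2)S}{1-T^2S^2},
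\]
and therefore
\begin{equation}\label{eq:ratio}
\frac{F'}{(\cosh v)'}=\Lambda\cdot\frac{\sinh t}{\sinh v}\cdot\left[\frac1{v'}+\frac{1-T^2}{2T}\cdot\frac{\sinh2\gamma t}{t}\cdot\frac t{\tanh t}\right].
\end{equation}
The function $\Lambda$ is increasing, and $v'$ is decreasing with values in $(0,1)$. So the first and third factors in \eqref{eq:ratio} are positive and increasing. Also, $v$ is concave with $v(0)=0$ and $0<v\le t$. Since $s\coth s$ is increasing,
\[
v'\coth v\le\frac{v\coth v}t\le\coth t .
\]
Hence the second factor is nondecreasing, and so is the product \eqref{eq:ratio}. Both $F-1$ and $\cosh v-1$ vanish at $t=0$. Cauchy's mean value theorem then gives $\rho\le F'/(\cosh v)'$, which is equivalent to $\rho'\ge0$. This proves the claim.

At $t=t_*$ we have $\phi_1=0$, so \eqref{eq:ellipse} is a square. This gives $\rho(t_*)\le1/(1-z)$. By the claim, \eqref{eq:ellipse} is nonnegative on all of $[0,t_*]$.

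For $t\in[0,t_*)$, both angles lie in $(0,\pi/2)$, so $\cos(\phi_0+\phi_1)<\cos(\phi_0-\phi_1)$. The conditions $z\le\cos(\phi_0+\phi_1)$ and $z\ge\cos(\phi_0-\phi_1)$ therefore partition $[0,t_*)$ into two relatively closed sets. The first contains $0$, so by connectedness it is the whole interval. Continuity extends the inequality to $t_*$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Inequality \eqref{eq:factor2} holds. Moreover, for each $\epsilon>0$ there is $\alpha>1$ such that $\zeta_\alpha(p)\ge\zeta_1(p)^{1+\epsilon}$ for all $p\in(0,1/2)$.
\end{lemma}

\begin{proof}
Let $x=(1-2p)^2$, so that $\theta^2=1-x$. The power series of the binary entropy gives
\[
\log(1+\zeta_1)-\log(2-x)=\sum_{j\ge1}c_jx^j,\qquad c_j=\frac1j\left(\frac1{2^j}-\frac1{4j-2}\right).
\]
Here $c_j\ge0$ for $j\le3$ and $c_j<0$ for $j\ge4$. Letting $x\to1$ shows that $\sum_jc_j=0$. Hence $\sum_jc_jx^j\ge x^3\sum_jc_j=0$, which is \eqref{eq:factor2}.

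As $p\to0$, we have $\zeta_\alpha\sim\alpha p/\gamma$ and $\zeta_1\sim p\log(1/p)$. As $p\to1/2$, we have $1-\zeta_\alpha\sim\alpha x$ for every $\alpha\ge1$. So $\log\zeta_\alpha/\log\zeta_1$ extends continuously to $[0,1/2]$, with value $1$ at $0$ and value $\alpha$ at $1/2$. The R\'enyi entropy $\log(1+\zeta_\alpha)$ is nonincreasing in $\alpha$, so these functions decrease pointwise to $1$ as $\alpha\downarrow1$. By Dini's theorem the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inequalities \eqref{eq:main} and part iii.\ follow from Theorem~\ref{thm:het} and Lemma~\ref{lem:closed}. Part i.\ follows from the first inequality in \eqref{eq:main}.

For part ii., choose $\alpha$ as in Lemma~\ref{lem:uniform}. Put $c=\gamma/\alpha$ and $Z_n=Z_{A_n}(\zeta_1(p_n)^{1+\epsilon})$. Then $\suc(A_n)\le(1+Z_n)^{-c}$. By \eqref{eq:errsuc} and concavity,
\[
\err(A_n)\ge1-(1+Z_n)^{-c}\ge(1-2^{-c})\min\{1,Z_n\}.
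\]
These two bounds give all the assertions of part ii.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:delta}}

\begin{proof}
We have $\theta(p_n)^{d_{A_n}(Q)}=e^{-\Delta_n(Q)/4}$. By \eqref{eq:factor2}, we also have
\[
\zeta_1(p_n)^{(1+\epsilon)d_{A_n}(Q)}\ge e^{-(1+\epsilon)\Delta_n(Q)/2}.
\]
So \eqref{eq:summary} follows from Theorem~\ref{thm:main}.

For a), the bound $|\Pi_{n,k}|\le n^k$ gives $\err(A_n)\le\sum_{k\ge2}n^{k(1-c/4)}=O(n^{2-c/2})$ when $c>4$.

For b), choose $\epsilon>0$ with $(1+\epsilon)c<2$. Jensen's inequality gives
\[
Z_{A_n}(\zeta_1(p_n)^{1+\epsilon})\ge|S_n|^{1-(1+\epsilon)c/2}\to\infty ,
\]
and part ii.\ of Theorem~\ref{thm:main} applies.

For c), at least a third of the permutations of $k\ge2$ points have no fixed point. Hence $|\Pi_{n,k}|\ge\frac13\binom nkk!\ge\frac13(n/e)^k$. So $\log|\Pi_{n,k}|\ge(1-o(1))k\log n$ uniformly in $k$, and b) applies with a slightly larger $c$.
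\end{proof}

\subsection{Proof of Theorem~\ref{thm:relaxed}}

\begin{proof}
Part i.\ is \eqref{eq:list}.

Part ii.\ is trivial if $r_A(z)=0$. Otherwise put $r=r_A(z)-1$, and choose $\alpha>1$ with $\zeta_\alpha\ge z$. Then $V_A(r)<e^{-r}(1+Z_A(\zeta_\alpha))$. Apply part i.\ with $\mathcal T=\{Q:d_A(Q)\le r\}$.

For part iii.\ we use the standard device of maximizing the likelihood over a random net. Put $r=r_A(z)$ and $V=V_A(r)$. Draw $M=\lceil t\,n!/V\rceil\le2t\,n!/V$ independent uniform permutations, and let $\hat P$ be the first one of largest likelihood. By symmetry we may take $P=I$.

With probability at least $1-e^{-t}$, some draw $Q$ has $d_A(Q)\le r$. In that case $L_{\hat P}\ge L_Q\ge\eta^r$, where $\eta=\min\{a,1-b\}$. By \eqref{eq:bhat}, the expected number of draws $Q$ with $d_A(Q)>D$ and $L_Q\ge\eta^r$ is at most
\[
\frac{2t}V\,\eta^{-r/2}\left(\frac\theta z\right)^D\big(1+Z_A(z)\big)\le2t\left(\frac e{\sqrt\eta}\right)^r\left(\frac\theta z\right)^D .
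\]
Choose $C$ with $(z/\theta)^C=e^2/\sqrt\eta$, and take $D=C(r+t)$. Since $2t\le e^t$, the last expression is at most $e^{-t}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arimoto(1973)]{Ari}
Arimoto, S. (1973). On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Trans. Inform. Theory}, 19.

\bibitem[Arroyo et~al.(2021)]{ASPL}
Arroyo, J., Sussman, D.~L., Priebe, C.~E., and Lyzinski, V. (2021). Maximum likelihood estimation and graph matching in errorfully observed networks. \emph{J. Comput. Graph. Statist.}, 30. arXiv:1812.10519.

\bibitem[Bonami(1970)]{Bon}
Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20.

\bibitem[Cover and Thomas(2006)]{CT}
Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}, 2nd edition. Wiley.

\bibitem[Cullina and Kiyavash(2017)]{CK}
Cullina, D. and Kiyavash, N. (2017). Exact alignment recovery for correlated Erd\H{o}s--R\'enyi graphs. arXiv:1711.06783.

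\bibitem[Dalai(2013)]{Dal}
Dalai, M. (2013). Lower bounds on the probability of error for classical and classical-quantum channels. \emph{IEEE Trans. Inform. Theory}, 59.

\bibitem[Erd\H{o}s and R\'enyi(1963)]{ER}
Erd\H{o}s, P. and R\'enyi, A. (1963). Asymmetric graphs. \emph{Acta Math. Acad. Sci. Hungar.}, 14.

\bibitem[Frucht(1939)]{Fru}
Frucht, R. (1939). Herstellung von Graphen mit vorgegebener abstrakter Gruppe. \emph{Compositio Math.}, 6.

\bibitem[Ganassali(2022)]{Gan}
Ganassali, L. (2022). Sharp threshold for alignment of graph databases with Gaussian weights. In \emph{Mathematical and Scientific Machine Learning}.

\bibitem[Hassani et~al.(2026)]{HKMU}
Hassani, H., Kudekar, S., Mondelli, M., and Urbanke, R. (2026). A sharp Bhattacharyya entropy inequality for binary linear codes. arXiv:2612.21208.

\bibitem[H\k{a}z{\l}a et~al.(2021)]{HSS}
H\k{a}z{\l}a, J., Samorodnitsky, A., and Sberlo, O. (2021). On codes decoding a constant fraction of errors on the BSC. In \emph{Proc. ACM STOC}.

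\bibitem[Lov\'asz(1979)]{Lov}
Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory}, 25.

\bibitem[Pedarsani and Grossglauser(2011)]{PG}
Pedarsani, P. and Grossglauser, M. (2011). On the privacy of anonymized networks. In \emph{Proc. ACM SIGKDD}.

\bibitem[R\'acz and Sridhar(2023)]{RS}
R\'acz, M.~Z. and Sridhar, A. (2023). Matching correlated inhomogeneous random graphs using the $k$-core estimator. In \emph{Proc. IEEE ISIT}.

\bibitem[Samorodnitsky(2020)]{Sam}
Samorodnitsky, A. (2020). An upper bound on $\ell_q$ norms of noisy functions. \emph{IEEE Trans. Inform. Theory}, 66.

\bibitem[Vassaux(2026)]{Vas}
Vassaux, L. (2026). Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948.

\bibitem[Venkataramanan and Johnson(2018)]{VJ}
Venkataramanan, R. and Johnson, O. (2018). A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. \emph{Electron. J. Stat.}, 12. arXiv:1706.04410.

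\bibitem[Wu et~al.(2022)]{WXY}
Wu, Y., Xu, J., and Yu, S.~H. (2022). Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory}, 68. arXiv:2102.00082.

\end{thebibliography}

\end{document}
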